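# Beyond a Single Threshold: Second-Order Lower Bounds for Complier Distributions over Hölder Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly an estimator of the local distributional treatment effect can approach the efficiency bound of Byambadalai, Hirata, Oka and Yasui (2025). The criterion is the worst-case excess of the $\sqrt n$-scaled expected error over that of their Gaussian limit. We assume covariate-adaptive randomization with known targets and imbalance $O(\sqrt n)$, outcome densities bounded above and below, and regressions that are $\alpha$-Hölder in $d$ covariates, with $\alpha\le1$ and $d>6\alpha$.

At a single interior threshold, the optimal excess has the usual regression rate $n^{-2\alpha/(d+2\alpha)}$. For the whole curve in supremum norm, we prove the polynomially larger lower bound $n^{-3\alpha/(2d+2\alpha)}$. Estimators that treat each threshold separately, as theirs does with any learner, cannot beat $n^{-3\alpha/(2d+3\alpha)}$. If they are rate-optimal at interior thresholds, they cannot beat $n^{-3\alpha/(2d+4\alpha)}$. All these bounds are attained up to a factor $\log n$, and one multiscale adjustment attains the first two together.

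## 1 Introduction

In an experiment with imperfect compliance, random assignment identifies how treatment changes the outcome distribution of compliers (Imbens and Angrist, 1994; Abadie, 2002). This change is the local distributional treatment effect (LDTE). Byambadalai et al. (2025) estimate it under covariate-adaptive randomization (CAR) by fitting a machine learning model at each outcome threshold. Their estimator converges to a Gaussian process whose variance is their efficiency bound.

That result does not say how fast the bound can be approached. The question matters when there are many covariates, because the regressions are then learned slowly. For an average effect, the excess over the bound behaves like the mean squared prediction error. One might expect the same for the whole curve, up to a logarithm for the multiplicity of thresholds. One might also expect that fitting each threshold as well as possible is the right way to fit the curve.

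Both expectations fail by powers of $n$. Under Assumptions 3.1 and 3.2, which include bounded outcome densities, $\alpha\le1$ and $d>6\alpha$, we make three contributions.

1. We prove that every estimator has excess supremum-norm risk at least of order $n^{-3\alpha/(2d+2\alpha)}$. This is polynomially larger than the minimax prediction error.
2. We prove a larger lower bound for every estimator that sees the outcome only through $1\{Y\le y\}$ when estimating the effect at $y$. Such estimators must also trade pointwise accuracy against uniform accuracy, and we determine the trade-off up to logarithms.
3. We construct an estimator that avoids this trade-off and is optimal for both criteria, up to a factor $\log n$. It uses smaller covariate cells for finer features of the outcome distribution.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 defines the estimators, Section 5 states the bounds, and Section 6 concludes. The proofs are in the Appendix.

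## 2 Related Literature

**Distributional treatment effects.** Distribution regression goes back to Foresi and Peracchi (1995). Byambadalai et al. (2024, 2025) use it for regression adjustment in experiments, and Hirata et al. (2026) extend it to partially observed outcomes. Lou et al. (2026) give a shape-preserving adjustment under CAR. The efficiency theory in these papers is first-order.

**Second-order semiparametric efficiency.** Robins and Ritov (1997) show that the gain from covariates cannot be realized uniformly without smoothness. Second-order minimax theory for scalar parameters includes Golubev and Härdle (2000) and Dalalyan et al. (2006).

The closest results in causal inference are those of Mou et al. (2022) and Li and Simchi-Levi (2026). They tie the excess risk for linear functionals to the error in learning the outcome regression. Our single-threshold rate is of this kind and serves only as a benchmark. Golubev and Levit (1996) study second-order gains from smoothing a distribution function without covariates. We know of no earlier minimax rate for the cost of learning an adjustment under supremum loss.

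**Conditional distribution estimation.** Kunkel et al. (2026) develop minimax theory for conditional distributions under scoring rules. Here the relevant loss for the conditional distribution must itself be derived from the supremum norm. Combining different resolutions in different coordinates is familiar from tensor-product wavelets (Neumann, 2000).

**Proof techniques.** The lower bounds adapt the integration by parts behind the van Trees inequality (Gill and Levit, 1995). They combine it with Gaussian interpolation (Chatterjee, 2005) and the decomposition of Brownian motion at its maximum (Denisov, 1984). The upper bounds use smooth-maximum comparisons (Chernozhukov et al., 2013) and sequential nuisance fitting (Luedtke and van der Laan, 2016).

## 3 Setup and Notation

Each unit has a stratum $S$ in a finite set, covariates $X\in[0,1]^d$, potential treatments $D(0),D(1)\in\{0,1\}$, and potential outcomes $Y(0),Y(1)\in[0,1]$. We observe $(S,X,Z,D,Y)$ for $n$ units, where $Z$ is the assignment, $D=D(Z)$ and $Y=Y(D)$.

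Fix stratum probabilities $p(s)>0$ and known assignment targets $\pi_1(s)=1-\pi_0(s)\in(0,1)$. Fix also a complier share $\kappa\in(0,1]$.

**Assumption 3.1 (Sampling and assignment).**

(i) The vectors $(S_i,X_i,D_i(0),D_i(1),Y_i(0),Y_i(1))$ are i.i.d.

(ii) Given $(S_i)_{i\le n}$, the assignments follow a fixed design and are independent of these vectors.

(iii) $\mathbb E\big|\sum_i(Z_i-\pi_1(s))1\{S_i=s\}\big|^6=O(n^3)$ for every $s$.

(iv) $D(1)\ge D(0)$ almost surely, and $\mathbb P(D(1)>D(0))=\kappa$.

Condition (iii) holds for simple and for stratified block randomization. Define
$$\mu_z(y,s,x)=\mathbb P(Y(D(z))\le y\mid S=s,X=x),\qquad \eta_z(s,x)=\mathbb E[D(z)\mid S=s,X=x].$$

**Assumption 3.2 (Smoothness).** Let $L\ge2$, $0<\alpha\le1$ and $d>6\alpha$.

(i) Given $(D,Z,S,X)$, the outcome has a density on $[0,1]$ with values in $[1/L,L]$.

(ii) Each function $\mu_z(y,s,\cdot)$ and $\eta_z(s,\cdot)$ is $\alpha$-Hölder with constant $L$.

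Let $\mathcal P$ be the class of laws satisfying both assumptions. The LDTE is
$$\beta(y)=\mathbb P(Y(1)\le y\mid D(1)>D(0))-\mathbb P(Y(0)\le y\mid D(1)>D(0)).$$
It equals $T(y)/\kappa$, where $T(y)=\mathbb E[\mu_1(y,S,X)-\mu_0(y,S,X)]$.

Put $H=H(S,Z)=Z/\pi_1(S)-(1-Z)/\pi_0(S)$ and
$$\psi(y)=H\{1\{Y\le y\}-\beta(y)D-g(y,S,X)\},\qquad g=\sum_z\pi_{1-z}(\mu_z-\beta\eta_z).$$
The limit in Theorem 5.2 of Byambadalai et al. (2025) is the centered Gaussian process $\mathcal G$ with covariance $\mathbb E[\psi(y)\psi(y')]/\kappa^2$. In this expectation, $Z$ is Bernoulli$(\pi_1(S))$.

Write $\|\cdot\|$ for the supremum norm on $[0,1]$. The **uniform** and **pointwise excess risks** are
$$\mathcal E_n(\hat\beta)=\sup_{P\in\mathcal P}\big\{\sqrt n\,\mathbb E\|\hat\beta-\beta\|-\mathbb E\|\mathcal G\|\big\},$$
$$\mathcal E_n^{\rm pt}(\hat\beta)=\sup_{P\in\mathcal P}\ \sup_{1/8\le y\le7/8}\big\{\sqrt n\,\mathbb E|\hat\beta(y)-\beta(y)|-\mathbb E|\mathcal G(y)|\big\}.$$
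Estimators are jointly measurable in $y$, the data and an independent random seed.

**Definition 3.3 (Thresholdwise estimator).** Let $\mathcal D_y$ be the $\sigma$-field generated by the seed and $(S_i,X_i,Z_i,D_i,1\{Y_i\le y\})_{i\le n}$. An estimator is *thresholdwise* if $\hat\beta(y)$ is $\mathcal D_y$-measurable for every $y$.

Algorithm 1 of Byambadalai et al. (2025) is thresholdwise. This holds for any learner, any number of folds, and any tuning carried out within each threshold.

Throughout, $c$ and $C$ are positive constants that depend only on the quantities fixed in this section.

## 4 Estimation

We keep the augmented inverse propensity weighting form of their estimator, but predict each unit from earlier units.

For a bandwidth $b$, divide $[0,1]^d$ into cubes of side $1/\lceil1/b\rceil$. Let $\hat\mu^b_{z,i}(y,s,x)$ be the average of $1\{Y_l\le y\}$ over those $l<i$ with $(S_l,Z_l)=(s,z)$ and $X_l$ in the cube of $x$. Set it to $y$ if there are none. We call this the **single-bandwidth fit**.

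Let $\Pi_j$ denote linear interpolation in $y$ at the multiples of $2^{-j}$, and put
$$\bar n=\frac n{\log^2n},\qquad b_j=(2^j\bar n)^{-1/(d+2\alpha)},\qquad J=\Big\lceil\frac{\alpha}{d+\alpha}\log_2\bar n\Big\rceil.$$
The **multiscale fit** is
$$\hat\mu_{z,i}(y,s,x)=y+\sum_{j=0}^{J-1}(\Pi_{j+1}-\Pi_j)\hat\mu^{b_j}_{z,i}(y,s,x).$$
The indicator of a short outcome interval has small variance, so its regression can use smaller cubes.

With either fit, $\hat\eta_{z,i}$ is the corresponding average of $D_l$ with bandwidth $b_0$. It is zero on empty cubes.

**Algorithm 1 (Sequentially adjusted LDTE estimator).**

1. *Reindexing.* Let $m=n-\lceil n^{3/4}\rceil$. For $i\le m$, draw $Z_i^*\sim\text{Bernoulli}(\pi_1(S_i))$ independently. Place in slot $i$ the first unused unit with stratum $S_i$ and assignment $Z_i^*$. From here on, indices refer to slots.
2. *Prediction.* Compute $\hat\mu_{z,i}$ and $\hat\eta_{z,i}$ from the slots before $i$.
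3. *Estimation.* Return the following ratio, clipped to $[-1,1]$:
$$\hat\beta(y)=\frac{\sum_{i\le m}H_i\{1\{Y_i\le y\}-\sum_z\pi_{1-z}(S_i)\hat\mu_{z,i}(y,S_i,X_i)\}}{\sum_{i\le m}H_i\{D_i-\sum_z\pi_{1-z}(S_i)\hat\eta_{z,i}(S_i,X_i)\}}.$$

Return zero if a slot cannot be filled or the denominator vanishes. With the single-bandwidth fit, this estimator is thresholdwise.

## 5 Asymptotic Properties

The results determine four rates, up to logarithmic factors. Each is polynomially larger than the one above it.

| Loss | Estimators allowed | Optimal excess risk |
|---|---|---|
| Pointwise | All | $r_0=n^{-2\alpha/(d+2\alpha)}$ |
| Uniform | All | $r_1=n^{-3\alpha/(2d+2\alpha)}$ |
| Uniform | Thresholdwise | $r_2=n^{-3\alpha/(2d+3\alpha)}$ |
| Uniform | Thresholdwise and pointwise rate-optimal | $r_3=n^{-3\alpha/(2d+4\alpha)}$ |

**Theorem 5.1 (Lower bound for all estimators).** Under Assumptions 3.1 and 3.2, for all large $n$, every estimator satisfies
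$$\mathcal E_n(\hat\beta)\ge cr_1\qquad\text{and}\qquad\mathcal E_n^{\rm pt}(\hat\beta)\ge cr_0.$$

No regularity or unbiasedness is required. The bounds remain true when the covariate distribution and the compliance probabilities are known.

**Theorem 5.2 (Lower bound for thresholdwise estimators).** Under Assumptions 3.1 and 3.2, for all large $n$, every thresholdwise estimator satisfies the following.

(a) $\mathcal E_n(\hat\beta)\ge cr_2$.

(b) If $\mathcal E_n^{\rm pt}(\hat\beta)\le r$ for some $r\in[r_0,r_2]$, then $\mathcal E_n(\hat\beta)\ge c(nr)^{-3\alpha/(2d)}$.

The bound in (b) rises from $r_2$ to $r_3$ as $r$ falls from $r_2$ to $r_0$. Demanding better accuracy at each threshold therefore worsens the best attainable accuracy for the curve.

**Theorem 5.3 (Attainment).** Under Assumptions 3.1 and 3.2, the following hold for all large $n$.

(a) Algorithm 1 with the multiscale fit satisfies
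$$\mathcal E_n\le Cr_1\log n,\qquad\mathcal E_n^{\rm pt}\le Cr_0\log n.$$

(b) For $r\in[r_0,r_2]$, Algorithm 1 with the single bandwidth $b=(\bar nr)^{-1/d}$ satisfies
$$\mathcal E_n\le C(nr)^{-3\alpha/(2d)}\log n,\qquad\mathcal E_n^{\rm pt}\le Cr\log n.$$

The exponents have an informal explanation. The process $\mathcal G$ has many near-maxima close to one another. A perturbation of size $1/M$ that oscillates on the scale $1/M$ changes which of them is largest. It raises the expected supremum by about $M^{-3/2}$, although its pointwise cost is only $M^{-2}$.

The Hölder condition lets such oscillations vary freely across cubes of side $b=M^{-1/\alpha}$, each containing about $nb^d$ units.

- If $nb^d\lesssim M$, no method can learn their signs. This gives $r_1$.
- If $nb^d\lesssim M^2$, a single threshold says little about each sign. A thresholdwise method can then cancel the oscillations only by adding variance of order $1/(nb^d)$. Balancing this against $M^{-3/2}$ gives $r_2$.

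## 6 Conclusion

In the model studied here, the efficiency bound is approached polynomially more slowly for the LDTE curve than for any one interior value. Fitting thresholds separately loses a further power of $n$, whatever the learner. Sharing information across outcome scales removes that further loss.

The results have several limits. The upper and lower bounds differ by a factor $\log n$, and the bandwidths use the value of $\alpha$. The gaps between $r_1$, $r_2$ and $r_3$ are small powers of $n$ when $d$ is large, and we make no finite-sample claim. We treat expected supremum error, not its quantiles. Finally, the condition $d>6\alpha$ makes an approximation error of order $n^{-1/4}\log n$ negligible. The cases $d\le6\alpha$ and $\alpha>1$ are not covered.

# Appendix

Section A lists notation, Section B states the cited results, and Section C gives the proofs.

## A Summary of Notation

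| Symbol | Meaning |
|---|---|
| $\delta_n$ | $n^{-1/4}\log n$, which is $o(r_0)$ because $d>6\alpha$ |
| $\ell_t(u)$ | $\min(u^2/t,\lvert u\rvert)$ |
| $\lVert u\rVert_{\mathcal Y}$ | supremum of $\lvert u\rvert$ over $\mathcal Y$ |
| $B$ | standard Brownian bridge |
| $\preceq$, $\langle\cdot,\cdot\rangle$ | positive semidefinite order; Euclidean or trace inner product |
| $\mathcal D$ | $\sigma$-field of all the data and the seed |

## B Cited Results

**(B1) Brownian motion at its maximum.** Let $\varphi_a(t)=a(2\pi t^3)^{-1/2}e^{-a^2/(2t)}$. For Brownian motion on $[0,t_0]$ started at zero, the argmax, maximum and endpoint $(t,a,v)$ have joint density $2\varphi_a(t)\varphi_{a-v}(t_0-t)$ for $a>\max(0,v)$ (Karatzas and Shreve, 1991, Section 2.8).

Given these three values, read the distance below the maximum in each direction from the argmax. The two paths are independent three-dimensional Bessel bridges, from $0$ to $a$ and from $0$ to $a-v$ (Denisov, 1984; Asmussen et al., 1995).

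Such a bridge is the norm of a three-dimensional Brownian bridge. If its duration is at most one, it therefore stays below its endpoint plus $1/2$ with probability at least a universal $c>0$.

**(B2) Bernstein's inequality in Hilbert space** (Pinelis and Sakhanenko, 1986). Suppose independent centered vectors have norms at most $a$, and their expected squared norms sum to at most $v$. Then the norm of their sum exceeds $t$ with probability at most $2\exp\{-t^2/(2v+2at)\}$.

**(B3) Gaussian suprema.** By Anderson's inequality, the expected supremum norm of a centered Gaussian process is monotone in its covariance under $\preceq$. By Dudley's bound, it is at most $CA$ if the process vanishes at $0$ and its increments have variance at most $A^2|y-y'|$.

## C Proofs

### C.1 Curvature of the supremum risk

Let $M$ be a multiple of $8$, and put
$$I_k=\Big[\frac kM,\frac{k+1/8}M\Big],\qquad I_k'=\Big[\frac{k+3/8}M,\frac{k+1/2}M\Big].$$
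Write $\operatorname{avg}$ for the uniform average over integers $M/8\le k<3M/8$ and points $y\in I_k$, $y'\in I'_k$.

**Lemma C.1.** For every bounded Borel function $u$,
$$\mathbb E\|B+u\|-\mathbb E\|B\|\ge c\operatorname{avg}\big\{\ell_{M^{-1/2}}(u(y')-u(y))+\ell_1(u(y))+\ell_1(u(y'))\big\}.$$

*Proof.* The variable $\Upsilon=\|B+u\|+\|B-u\|-2\|B\|$ is nonnegative. By symmetry, its mean is twice the left side.

Fix a cut point $y_0$ and a sign $\iota$. Let $(y,a)$ be the argmax and maximum of $B$ on $[0,y_0]$. Let $(y',a')$ be those of $\iota B$ on $[y_0,1]$, and put $v=B(y_0)$. The two pieces, read inward from $0$ and $1$, are independent Brownian motions conditioned to end at the same point. By (B1), the joint density of $(y,a,y',a',v)$ is
$$4\sqrt{2\pi}\,\varphi_a(y)\,\varphi_{a-v}(y_0-y)\,\varphi_{a'-\iota v}(y'-y_0)\,\varphi_{a'}(1-y').\tag{1}$$

Suppose $a,a'\ge1$ and $v,\iota v\ge-1/2$. By (B1), with conditional probability at least $c$ we have $B\ge-1$ on $[0,y_0]$ and $\iota B\ge-1$ on $[y_0,1]$. Then $\|B\|=\max(a,a')$, and evaluating $B\pm u$ at $y$ and $y'$ gives
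$$\Upsilon\ge(|\Delta|-|a'-a|)_+,\qquad\Delta=u(y)-\iota u(y').$$
We integrate this over $a'-a$, using $\int_0^t(|\Delta|-w)_+\,dw\ge t\ell_t(\Delta)/2$.

First take $\iota=1$, $y_0=(k+1/4)/M$ and $t=M^{-1/2}$. Restrict to
$$y\in I_k,\quad y'\in I_k',\quad v\in[1,2],\quad a-v\in[t,2t],\quad a'-a\in[0,t].$$
The two middle factors $\varphi$ in (1) are each at least $cM$, and the outer ones are at least $c$. This event therefore contributes at least $cM\int_{I_k}\int_{I'_k}\ell_t(\Delta)$ to $\mathbb E\Upsilon$. On it, the almost surely unique maximizer of $B$ lies in $I_k\cup I_k'$. The events for different $k$ are thus disjoint, and summing gives the first term.

Next take $y_0=1/2$ and either sign $\iota$. Restrict to
$$y\in[\tfrac18,\tfrac38],\quad y'\in[\tfrac58,\tfrac78],\quad|v|\le\tfrac12,\quad a\in[1,2],\quad a'-a\in[0,1].$$
There (1) is at least $c$. Add the resulting bounds for the two signs and use $\max_\iota|u(y)-\iota u(y')|\ge|u(y)|$. This gives $\mathbb E\Upsilon\ge c\int_{1/8}^{3/8}\ell_1(u)$. Under $\operatorname{avg}$, both $y$ and $y'$ have density at most $32$ on $[1/8,3/8]$, which gives the other two terms. ∎

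### C.2 Proofs of Theorems 5.1 and 5.2

Clipping an estimator to $[-1,1]$ cannot increase either excess risk, and it preserves Definition 3.3. We therefore assume $\|\hat\beta\|\le1$.

**Step 1. The prior.** Let $1/b$ be an integer of order between $n^{1/(d+2\alpha)}$ and $n^{1/(d+\alpha)}$, and put $M=8\lceil b^{-\alpha}\rceil$. For large $n$,
$$n^c\le M\le n^{1/6},\qquad M^6\le Cb^{-d},\qquad nb^d\ge1.$$
The constants in Steps 1–4 do not depend on the choice of $b$.

Fix a nonzero Lipschitz function $\omega$ on $\mathbb R^d$, supported in the unit cube, with $\int\omega=0$. Let its supremum and Lipschitz constant be at most a small $c_0$. For each cube $q$ in the partition of side $b$, let $\omega_q$ be its translated and dilated copy on $q$, with the same height.

Let $\chi_k$ equal $1$ on the left half of $[k/M,(k+1)/M)$, $-1$ on the right half, and $0$ elsewhere. Put $\Lambda_k(y)=\int_0^y\chi_k$. With independent uniform signs $\sigma_{kq}$, define
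$$\theta_k=\sum_q\sigma_{kq}\omega_q,\qquad\theta(y,x)=\sum_{k=0}^{M-1}\theta_k(x)\chi_k(y),\qquad\Theta(y,x)=\sum_{k=0}^{M-1}\theta_k(x)\Lambda_k(y).$$

Let $N\in[n,2n)$ be a power of two. Let $\mathsf h_{jl}$, for $2^j<N$, be the Haar functions with values $\pm1$ on their supports. Independently of $\sigma$, put $h=\sum h_{jl}\mathsf h_{jl}$, where the $h_{jl}$ are independent centered normals with variance $n^{-1/2}$.

Take $X$ uniform and independent of $S$. Given $(S,X,Z)=(s,x,z)$, let $D$ and $Y$ be independent. Let $\eta_1=(1+\kappa)/2$ and $\eta_0=(1-\kappa)/2$, and let $Y$ have density
$$f_z(y\mid s,x)\propto(1+\theta(y,x))\,e^{H(s,z)h(y)}.$$

The event $\|h\|\le C\delta_n$ has probability at least $1-n^{-10}$. On it, the law belongs to $\mathcal P$, for three reasons.

- The densities lie in $[1/2,2]$.
- We have $|\theta_k(x)-\theta_k(x')|\le Cc_0b^{-\alpha}|x-x'|^\alpha$. Hence $\int_0^y(1+\theta)e^{Hh}$, and so also $\mu_z$, has Hölder constant at most $Cc_0b^{-\alpha}(M^{-1}+\|h\|)\le L$.
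- Give always-takers mass $\eta_0$ and treated outcome density $f_0$. Give never-takers mass $1-\eta_1$ and untreated outcome density $f_1$. Give compliers the treated and untreated densities $(\eta_1f_1-\eta_0f_0)/\kappa$ and $((1-\eta_0)f_0-(1-\eta_1)f_1)/\kappa$. These are nonnegative because $f_1/f_0\to1$ uniformly, and they reproduce the observed law.

Off this event, the observed law and $T$ are still defined. The integrands below are $O(n^3)$ in $L^2$, so the complement contributes $O(n^{-2})$. We absorb this without further comment.

**Step 2. Reduction to a Gaussian shift.** Define
$$A(y)=n^{-1/2}\sum_iH_i(1\{Y_i\le y\}-y),\qquad\rho_k=n^{-1/2}\sum_iH_i\theta_k(X_i),\qquad R=\sum_k\rho_k\Lambda_k,$$
$$V=\sqrt n\,\kappa\hat\beta-A,\qquad W=V+R,\qquad Q=A-R-\sqrt n\,T.$$
Then $\sqrt n\,\kappa(\hat\beta-\beta)=W+Q$ and $\|W\|\le C\sqrt n$. Moreover, $W$ is a function of the data, the seed and $\sigma$ alone. Let
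$$K_h(y,y')=\sum_{s,z}\frac{p(s)}{\pi_z(s)}\int\operatorname{Cov}(1\{Y\le y\},1\{Y\le y'\}\mid s,x,z)\,dx.$$
Given $\sigma$, let $G_\sigma$ be an independent centered Gaussian process with covariance $K_0$. We claim that, for $\mathcal Y=[0,1]$ or a single point,
$$\mathbb E\|W+Q\|_{\mathcal Y}-\kappa\,\mathbb E\|\mathcal G\|_{\mathcal Y}\ge\mathbb E\|W+G_\sigma\|_{\mathcal Y}-\mathbb E\|G_\sigma\|_{\mathcal Y}-C\delta_n.\tag{2}$$
Here expectations include the prior.

*The benchmark.* The tilt changes each density by a factor $1+O(\delta_n)$. Since a variance is a minimum of mean squared deviations,
$$(1-C\delta_n)K_0\preceq K_h\preceq(1+C\delta_n)K_0.\tag{3}$$
The functions $\mu_z^\circ=\mu_z-y-\Theta$ and $\beta$ vanish at $y=0$ and are $C\delta_n$-Lipschitz in $y$. The covariance of $\kappa\mathcal G$ is the sum of $K_h$, a constant multiple of $\beta\otimes\beta$, and the covariance of $(\mu_1^\circ-\mu_0^\circ)(\cdot,S,X)$. By (B3),
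$$\kappa\,\mathbb E\|\mathcal G\|_{\mathcal Y}\le\mathbb E\|G_\sigma\|_{\mathcal Y}+C\delta_n.$$

*The score.* For $y\in\{1/N,\dots,1-1/N\}$, expand $1_{[0,y]}-y=\sum a_{jl}(y)\mathsf h_{jl}$ almost everywhere. At each level, at most one coefficient is nonzero, and it lies in $[0,1/2]$. Put $\partial^y=\sum a_{jl}(y)\,\partial/\partial h_{jl}$. Direct differentiation gives $\partial^yT(y')=K_h(y,y')$.

Let $\mathfrak p$ be the joint density of $h$ and the data given $\sigma$. The design does not depend on $h$, so
$$n^{-1/2}\partial^y\log\mathfrak p=n^{-1/2}\sum_iH_i\{1\{Y_i\le y\}-\mu_{Z_i}(y,S_i,X_i)\}-\sum a_{jl}(y)h_{jl}.$$
The right side equals $Q(y)+Q'(y)$, where
$$Q'(y)=\Big\{\sqrt n\,T(y)-n^{-1/2}\sum_iH_i\mu^\circ_{Z_i}(y,S_i,X_i)\Big\}-\sum a_{jl}(y)h_{jl}.$$

The term in braces vanishes at $0$, and its derivative in $y$ has expected absolute value at most $C\delta_n$. Indeed, given the parameters, strata and assignments, that derivative has variance at most $C\delta_n^2$. Its conditional mean is at most $C\delta_nn^{-1/2}\sum_{s,z}|n_z(s)-np(s)\pi_z(s)|$ in absolute value, where $n_z(s)$ counts the units of type $(s,z)$. Assumption 3.1(iii) bounds the expectation of this by $C\delta_n$.

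The remaining term in $Q'$ is Gaussian with variance at most $n^{-1/2}\log_2N$. Hence $\mathbb E\max_y|Q'(y)|\le C\delta_n$.

*Interpolation.* Let $\Pi$ interpolate linearly on this grid, with zero values at $0$ and $1$. The expected largest number of outcomes in a grid interval is $O(\log n)$. Apart from its jumps, $Q$ is $C\sqrt n$-Lipschitz. Also, $K_0$ is dominated by a multiple of the bridge covariance. Thus
$$\mathbb E\|Q-\Pi Q\|+\mathbb E\|G_\sigma-\Pi G_\sigma\|\le Cn^{-1/2}\log n.$$

Define $\phi(u)=\mathbb E_\xi\|W+\Pi(u+\xi/n)\|_{\mathcal Y}$, where $\xi$ is a standard normal vector. This function is smooth and convex. Its gradient has $\ell^1$-norm at most $1$, and its second derivatives are bounded by $n$. It differs from $\|W+\Pi u\|_{\mathcal Y}$ by at most $C\sqrt{\log n}/n$.

Put $\tilde G=(1-C\delta_n)^{1/2}G_\sigma$, and evaluate the derivatives of $\phi$ at $\sqrt t\,Q+\sqrt{1-t}\,\tilde G$. The likelihood is bounded and the prior is Gaussian, so we may integrate by parts in $h$. Since $\partial^yQ(y')=-\sqrt nK_h(y,y')$,
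$$\mathbb E\langle Q+Q',\nabla\phi\rangle=\sqrt t\,\mathbb E\langle K_h,\nabla^2\phi\rangle.$$
Together with Gaussian integration by parts in $\tilde G$, this gives
$$\frac d{dt}\mathbb E\phi(\sqrt t\,Q+\sqrt{1-t}\,\tilde G)=\frac12\mathbb E\langle K_h-(1-C\delta_n)K_0,\nabla^2\phi\rangle-\frac{\mathbb E\langle Q',\nabla\phi\rangle}{2\sqrt t}.$$
By (3) and convexity, the right side is at least $-C\delta_n/\sqrt t$. Integrate over $t$ and replace $\tilde G$ by $G_\sigma$, at cost $C\delta_n$. This proves (2).

**Step 3. Applying Lemma C.1.** Let $\varsigma^2=\sum_{s,z}p(s)/\pi_z(s)$. Since $\int\Theta\,dx=0$,
$$K_0(y,y')=\varsigma^2\Big\{\min(y,y')-yy'-\int\Theta(y,x)\Theta(y',x)\,dx\Big\}.$$
Write $B=B'+\sum_k\gamma_k\sqrt M\Lambda_k$, where the $\gamma_k=\sqrt M\int\chi_k\,dB$ are independent standard normals, independent of $B'$. The process $G_\sigma/\varsigma$ has the same representation with $\gamma\sim N(0,I-\Gamma)$, where
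$$\Gamma_{kk'}=\frac{b^d\int\omega^2}{M}\sum_q\sigma_{kq}\sigma_{k'q}.$$
By Hoeffding's inequality, $|b^d\sum_q\sigma_{kq}\sigma_{k'q}|\le1/M$ for all $k\ne k'$, except with probability $e^{-cM}$. Bounding row sums then gives $0\preceq\Gamma\preceq I/M$.

In that case, the density of $G_\sigma/\varsigma$ with respect to $B$ is at least $e^{-|\gamma|^2/M}$. It is therefore at least $e^{-4}$ outside an event of $B$-probability $e^{-cM}$. The variable $\Upsilon$ in Lemma C.1 lies between $0$ and $2\|u\|$. So the lemma transfers to $G_\sigma$ with $u=W$, up to an error $C\sqrt ne^{-cM}$.

Define
$$\mathcal L=\operatorname{avg}\mathbb E\,\ell_{M^{-1/2}}(W(y')-W(y)),\qquad\mathcal L_0=\operatorname{avg}\mathbb E\{\ell_1(W(y))+\ell_1(W(y'))\}.$$
For a centered normal $G$ with bounded variance, $\mathbb E|u+G|-\mathbb E|G|=\mathbb E(|u|-|G|)_+\ge c\ell_1(u)$. A supremum over $\mathcal P$ is at least a prior average, so (2) yields
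$$\mathcal E_n\ge c(\mathcal L+\mathcal L_0)-C\delta_n,\qquad\mathcal E_n^{\rm pt}\ge c\mathcal L_0-C\delta_n.\tag{4}$$

**Step 4. Information about the oscillations.** Given the signs, strata and assignments, $\rho_k$ is a normalized sum of independent, bounded, centered variables. It is therefore sub-Gaussian with a constant parameter, and $\mathbb E\rho_k^2\ge c$. We claim that, for $y\in[1/8,7/8]$,
$$\mathbb E\big(\mathbb E[\rho_k\mid\mathcal D]\big)^2\le\frac{Cnb^d}M,\qquad\mathbb E\big(\mathbb E[\rho_k\mid\mathcal D_y]\big)^2\le\frac{Cnb^d}{M^2}.\tag{5}$$

By Jensen's inequality, we may also reveal $h$ and all $\sigma_{k'q}$ with $k'\ne k$. Condition on these, the seed and $(S_i,X_i,Z_i,D_i)_{i\le n}$. The pairs formed by $\sigma_{kq}$ and the outcomes in cube $q$ are then independent across $q$. The posterior means $\hat\sigma_q$ of the $\sigma_{kq}$ are thus independent and centered.

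Let $p_\pm$ be the two densities of the available outcome data in cube $q$, and let $n_q$ be its number of units. Then
$$\mathbb E\hat\sigma_q^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le n_q\mathfrak h,$$
where $\mathfrak h$ bounds the squared Hellinger distance for one unit.

Flipping $\sigma_{kq}$ changes $f_z$ by $O(1)$ on one bin and by $O(1/M)$ elsewhere. So $\mathfrak h\le C/M$ when $Y$ is observed. It changes $\mu_z(y,s,x)\in[1/16,15/16]$ by $O(1/M)$. So $\mathfrak h\le C/M^2$ when only $1\{Y\le y\}$ is observed.

Finally, $\rho_k=n^{-1/2}\sum_q\sigma_{kq}w_q$ with $w_q=\sum_iH_i\omega_q(X_i)$. Since $\int\omega_q=0$, cross terms vanish and $\mathbb E[w_q^2n_q]\le Cnb^d(1+nb^d)$. Summing $n^{-1}\mathfrak h\,\mathbb E[w_q^2n_q]$ over the $b^{-d}$ cubes proves (5).

We need one more inequality. If $|u|\le C\sqrt n$ and $\zeta$ is sub-Gaussian with a constant parameter, then
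$$\mathbb E|u\zeta|\le\{t\,\mathbb E\ell_t(u)\,\mathbb E\zeta^2\}^{1/2}+(\log n)\,\mathbb E\ell_t(u)+1/n.\tag{6}$$
On $|u|\le t$, this is Cauchy–Schwarz. On $|u|>t$, split according to whether $|\zeta|\le\log n$. Conditional expectations of $\rho_k$ are again sub-Gaussian, so (6) applies to them.

**Step 5. Proof of Theorem 5.1.** Take $1/b=\lceil(n/\epsilon)^{1/(d+\alpha)}\rceil$, so that $nb^d/M\le\epsilon$. Put $\zeta=\rho_k-\mathbb E[\rho_k\mid\mathcal D]$. For a small constant $\epsilon$, (5) gives $\mathbb E\zeta^2\ge c$.

For $y\in I_k$ and $y'\in I_k'$, we have $R(y')-R(y)=(y'-y)\rho_k$ and $y'-y\ge1/(4M)$. Since $V$ is $\mathcal D$-measurable,
$$\operatorname{avg}\mathbb E[(W(y')-W(y))\zeta]\ge c/M.\tag{7}$$
By (6) and concavity of the square root,
$$c/M\le CM^{-1/4}\sqrt{\mathcal L}+\mathcal L\log n+1/n.$$
Because $M\ge n^c$, this forces $\mathcal L\ge cM^{-3/2}\ge cr_1$. Now (4) gives the uniform bound.

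For the pointwise bound, use $M=1$ and $\theta=b^\alpha\sum_q\sigma_{0q}\omega_q\chi_0$, with $1/b=\lceil(n/\epsilon)^{1/(d+2\alpha)}\rceil$. The factor $b^\alpha$ preserves the Hölder condition, so the verification in Step 1 and all of Step 2 still apply.

Now $R(1/2)=b^\alpha\rho/2$, where $\rho=n^{-1/2}\sum_q\sigma_{0q}w_q$. Step 4 applies with $\mathfrak h\le Cb^{2\alpha}$ and gives $\mathbb E(\mathbb E[\rho\mid\mathcal D])^2\le C\epsilon$. Hence $\mathbb E[W(1/2)(\rho-\mathbb E[\rho\mid\mathcal D])]\ge cb^\alpha$. By (6) with $t=1$, we get $\mathbb E\ell_1(W(1/2))\ge cb^{2\alpha}\ge cr_0$. Apply (2) with $\mathcal Y=\{1/2\}$. ∎

**Step 6. Proof of Theorem 5.2.** Let $r\in[r_0,r_2]$, and suppose $\min(\mathcal E_n,\mathcal E_n^{\rm pt})\le r$. Take $1/b=\lceil(nr/\epsilon)^{1/d}\rceil$. By (4), $\mathcal L_0\le Cr$, with $C$ independent of $\epsilon$.

Put $\zeta_y=\mathbb E[\rho_k\mid\mathcal D_y]$. Since $r\ge r_0$, we have $rM^2\ge1$. So (5) gives
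$$\mathbb E\zeta_y^2\le\frac{C\epsilon}{rM^2}\le C\epsilon.$$
For a thresholdwise estimator, $V(y)=W(y)-\rho_k\Lambda_k(y)$ is $\mathcal D_y$-measurable for $y$ in bin $k$. Therefore
$$|\mathbb E[V(y)\rho_k]|=|\mathbb E[V(y)\zeta_y]|\le\mathbb E|W(y)\zeta_y|+C\sqrt\epsilon/M.$$
The same holds at $y'$. Applying (6) with $t=1$ and using $\mathcal L_0\le Cr$, we obtain
$$\operatorname{avg}\big|\mathbb E[(V(y')-V(y))\rho_k]\big|\le C\sqrt\epsilon/M+Cr\log n+2/n.$$
Since $r\le r_2$, we have $r\le(nr)^{-3\alpha/(2d)}=O(M^{-3/2})$. The last two terms are thus $o(1/M)$.

For small $\epsilon$, (7) therefore holds with $\zeta=\rho_k$. As in Step 5, $\mathcal L\ge cM^{-3/2}$, and (4) gives
$$\mathcal E_n\ge c(nr)^{-3\alpha/(2d)}.$$
This proves (b). For (a), either $\mathcal E_n>r_2$, or the argument applies with $r=r_2$. In the second case, $(nr_2)^{-3\alpha/(2d)}=r_2$. ∎

### C.3 Proof of Theorem 5.3

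**Step 1. Reduction to a martingale on a grid.** Let $n(s)$ be the size of stratum $s$. By Assumption 3.1(iii), at least $\pi_z(s)n(s)-n^{2/3}$ units have type $(s,z)$, except with probability $O(1/n)$. By Hoeffding's inequality, at most $\pi_z(s)n(s)-cn^{3/4}$ slots have that type, with the same exception. So reindexing fails with probability $O(1/n)$.

For the analysis, fill any empty slots with fresh units of the required type. The slots then form an i.i.d. sample with Bernoulli assignment. The scaled loss is at most $2\sqrt n$, so this changes the risk by $O(n^{-1/2})$.

Define
$$e_i=\sum_z\pi_{1-z}\{\hat\mu_{z,i}-\mu_z-\beta(\hat\eta_{z,i}-\eta_z)\},$$
$$\xi_i=\psi_i-H_ie_i(\cdot,S_i,X_i),\qquad U_i=m^{-1/2}\sum_{l\le i}\xi_l.$$
Direct calculation gives $\mathbb E\psi=0$, $\mathbb E[H\mid S,X]=0$ and $\mathbb E[H\psi\mid S,X]=0$. Given the earlier slots, $\xi_i$ is therefore centered with covariance $\Sigma+\Gamma_i$. Here $\Sigma$ is the covariance of $G=\kappa\mathcal G$, and $\Gamma_i$ is that of $He_i$. Also $\|\xi_i\|\le C\log n$, and $\mathbb E\|G\|\le C$ by (B3).

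By Azuma's inequality, the denominator in Algorithm 1, divided by $m$, is within $n^{-1/4}$ of $\kappa$ except with probability $2e^{-c\sqrt n}$. Thus
$$\kappa\sqrt n\,\mathbb E\|\hat\beta-\beta\|_{\mathcal Y}\le(1+C\delta_n)\,\mathbb E\|U_m\|_{\mathcal Y}+C\delta_n.$$

If $\mathcal Y$ is a single point, put $\mathcal T=\mathcal Y$. If $\mathcal Y=[0,1]$, let $\mathcal T$ be a dyadic grid with mesh of order $n^{-4}$. The process $U_m$ is the sum of a $Cn$-Lipschitz function and a step function with jumps at the $Y_i$. Except with probability $O(n^{-2})$, every step is longer than the mesh. So $\mathbb E\|U_m\|\le\mathbb E\|U_m\|_{\mathcal T}+C/n$.

**Step 2. Comparison with the Gaussian limit.** Let $\lambda=n^{1/4}$, and define
$$F(u)=\lambda^{-1}\log\sum_{y\in\mathcal T}\sum_{\iota=\pm1}e^{\lambda\iota u_y},\qquad\Psi_t(u)=\mathbb EF(u+\sqrt t\,G).$$
Then $\|u\|_{\mathcal T}\le F(u)\le\|u\|_{\mathcal T}+C\delta_n$, and $F\le\Psi_t$. With probability weights $P_{\iota y}\propto e^{\lambda\iota u_y}$,
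$$\nabla^2F(u)[v,v]=\frac\lambda2\sum P_{\iota y}P_{\iota'y'}(\iota v_y-\iota'v_{y'})^2.\tag{8}$$
Moving $u$ by $v$ therefore changes $\nabla^2F$, and hence $\nabla^2\Psi_t$, by a factor within $e^{\pm4\lambda\|v\|_{\mathcal T}}$ in the order $\preceq$.

Taylor's formula gives
$$\mathbb E[\Psi_t(u+\xi_i/\sqrt m)\mid\text{earlier slots}]\le\Psi_t(u)+\frac{1+C\delta_n}{2m}\langle\Sigma+\Gamma_i,\nabla^2\Psi_t(u)\rangle.$$
The heat equation $\partial_t\Psi_t=\frac12\langle\Sigma,\nabla^2\Psi_t\rangle$ and the same stability give, for $1\le a\le2$,
$$\Psi_{t+a/m}(u)\ge\Psi_t(u)+\frac{a(1-C\delta_n)}{2m}\langle\Sigma,\nabla^2\Psi_t(u)\rangle.$$
Here we used $\mathbb Ee^{-4\lambda\sqrt{a/m}\|G\|}\ge1-C\delta_n$.

Choose $a=1+C'\delta_n$ with $C'$ large, and put $t_i=a(m-i+1)/m$. Telescoping $\mathbb E\Psi_{t_i}(U_i)$ and using Step 1, we obtain
$$\sqrt n\,\mathbb E\|\hat\beta-\beta\|_{\mathcal Y}-\mathbb E\|\mathcal G\|_{\mathcal Y}\le C[\![e]\!]^2+C\delta_n,\tag{9}$$
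where
$$[\![e]\!]^2=\frac1m\sum_i\mathbb E\int\nabla^2\Psi_{t_i}(U_{i-1})[e_i(\cdot,s,x),e_i(\cdot,s,x)]\,dP(s,x).$$
With the process $U$ held fixed, $[\![\cdot]\!]$ is a seminorm. We may therefore bound the parts of $e$ separately. We will use
$$\frac1m\sum_it_i^{-1/2}\le C,\qquad\frac1m\sum_i\frac{t_i^{-1/2}}i\le\frac{C\log n}n.\tag{10}$$

**Step 3. The Hessian.** Conditioning on $(D,Z,S,X)$ and using the lower density bound gives $\Sigma\succeq L^{-1}\operatorname{Cov}B$. If $\mathcal T=\{y\}$ with $y\in[1/8,7/8]$, Gaussian integration by parts then gives
$$\Psi_t''\le C/\sqrt t.\tag{11}$$

Now let $\mathcal T$ be the grid. By (8),
$$\nabla^2\Psi_t(u)[v,v]=\sum_{y,y',\pm}\nu_\pm(y,y')(v_y\pm v_{y'})^2,$$
where $\nu\ge0$ has total mass $\lambda/2$. Let $w_+$ be the larger of the distances from $y$ and from $y'$ to $\{0,1\}$. Let $w_-=\min(w_+,|y-y'|)$. We claim that, for every $u$ and $0<\tau\le1$,
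$$\sum\nu_\pm(y,y')\min(w_\pm,\tau)\le C\sqrt{\tau\log n/t}.\tag{12}$$

Let $O$ be the centered Gaussian vector with
$$\operatorname{Var}\Big(\sum v_yO_y\Big)=\sup\Big\{\Big(\sum v_yf(y)\Big)^2:\ f(0)=f(1)=0,\ \int(f'^2+f^2/\tau^2)\le1\Big\}.$$
It has three properties.

- Dropping $f^2/\tau^2$ gives the bridge variance, so $\operatorname{Cov}O\preceq\operatorname{Cov}B$.
- Since $f(y)^2\le2\int|ff'|\le\tau$, we have $\operatorname{Var}O_y\le\tau$.
- We have $\operatorname{Var}(O_y\pm O_{y'})\ge\min(w_\pm,\tau)/3$. To see this, use a tent of height one and half-width $w=\min(w_\pm,\tau)$, centered at whichever point is farther from $\{0,1\}$. Its energy is at most $3/w$.

By the first property, $G$ is distributed as $L^{-1/2}O$ plus an independent Gaussian vector. Integration by parts in $O$ and the second property give
$$\langle\operatorname{Cov}O,\nabla^2\Psi_t(u)\rangle=\sqrt{L/t}\ \mathbb E\langle O,\nabla F(u+\sqrt t\,G)\rangle\le C\sqrt{\tau\log n/t}.$$
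The third property now proves (12).

Write $\|\cdot\|_2$ for the $L^2(P_{S,X})$ norm. Suppose $f(y,s,x)$ vanishes at $y=0$ and $y=1$. Suppose also that $\|f(y)-f(y')\|_2^2\le\varpi(|y-y'|)$ on the grid, with $\varpi$ nondecreasing. Then $\|f(y)\pm f(y')\|_2^2\le4\varpi(w_\pm)$. If $\varpi(w)=A_0+\sum_{k\ge1}A_k\min(w,\tau_k)$, it follows from (12) that
$$\int\nabla^2\Psi_t(u)[f,f]\,dP\le2\lambda A_0+C\sqrt{\log n/t}\sum_{k\ge1}A_k\sqrt{\tau_k}.\tag{13}$$
This holds for every $u$, so the coefficients may be random.

**Step 4. Error of a single-bandwidth fit.** Fix $(s,z,i,b)$ and condition on $(S_l,Z_l,X_l)_{l<i}$. Let $P_q=\mathbb P(X\in q\mid S=s)$, and let $N_q$ count the earlier slots of type $(s,z)$ in cube $q$. Put
$$v_1=\sum_q\frac{P_q}{N_q+1},\qquad v_2=\max_q\frac{P_q}{N_q+1}.$$

The error $f=\hat\mu^b_{z,i}-\mu_z$, restricted to stratum $s$, vanishes at $y=0,1$. Its conditional mean is $2L$-Lipschitz in $y$. That mean is at most $Cb^\alpha$ in absolute value on nonempty cubes, and the empty cubes have total mass at most $v_1$.

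The centered part of $f(y)-f(y')$ is a sum of independent $L^2$-valued vectors. Their squared norms are at most $2v_2$, and their total variance is at most $2L|y-y'|v_1$. Apply (B2) and a union bound over the fine grid, adding the threshold of interest in the pointwise case. With probability at least $1-n^{-3}$, all pairs at distance $w$ satisfy
$$\|f(y)-f(y')\|_2^2\le C\{\min(w^2,b^{2\alpha})+wv_1\log n+v_2\log^2n\}.\tag{14}$$
The exceptional events contribute $O(1/n)$ to $[\![e]\!]^2$, because its integrand is at most $C\lambda\log^2n$.

Each $N_q$ is binomial with parameters $i-1$ and $p(s)\pi_z(s)P_q$. Hence
$$\mathbb Ev_1\le Cb^{-d}/i,\qquad\mathbb Ev_2\le C(\log n)/i.\tag{15}$$
The first bound follows from $\mathbb E(N_q+1)^{-1}\le C/(iP_q)$. For the second, only cubes with $P_q>C(\log n)/i$ matter, and there are at most $n$ of them. By Chernoff's bound, each has $N_q\ge ciP_q$ except with probability $n^{-2}$.

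**Step 5. The rates.** The same bias–variance decomposition gives $\mathbb E\|\hat\eta_{z,i}-\eta_z\|_2^2\le C(b_0^{2\alpha}+b_0^{-d}/i)$. The function $\beta$ is Lipschitz and vanishes at both endpoints. By (10), (11) and (13), the term $\beta(\hat\eta-\eta)$ contributes at most $Cb_0^{2\alpha}\sqrt{\log n}\le Cr_0\log n$ to either risk.

*Single bandwidth.* Use $\min(w^2,b^{2\alpha})\le b^\alpha\min(w,b^\alpha)$ in (14). By (10), (13) and (15), in the uniform case,
$$[\![\hat\mu^b-\mu]\!]^2\le C\sqrt{\log n}\,(b^{3\alpha/2}+b^{-d}/\bar n)+Cn^{-1/2}.$$
In the pointwise case, (11) gives the bound $C(b^{2\alpha}+b^{-d}/\bar n+n^{-1/2})$.

Substitute $b=(\bar nr)^{-1/d}$. For $r\in[r_0,r_2]$, we have $(nr)^{-2\alpha/d}\le r\le(nr)^{-3\alpha/(2d)}$. Since $\alpha/d<1/6$, the logarithmic factors are at most $\log n$. Together with (9), this proves (b).

*Multiscale fit.* The error is
$$\hat\mu-\mu=\sum_{j<J}f_j+(\Pi_J\mu-\mu),\qquad f_j=(\Pi_{j+1}-\Pi_j)(\hat\mu^{b_j}-\mu).$$
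The function $f_j$ is linear between multiples of $2^{-j-1}$. Each of its values at those points is either zero or half the difference of two increments of length $2^{-j-1}$. By (14),
$$\sup_y\|f_j(y)\|_2^2\le\epsilon_j:=C(b_j^{2\alpha}+2^{-j}v_1\log n+v_2\log^2n),$$
where $v_1$ and $v_2$ refer to bandwidth $b_j$. So $f_j$ has modulus $\varpi(w)=C\epsilon_j2^j\min(w,2^{-j})$.

The bandwidths satisfy $2^{-j}b_j^{-d}/\bar n=b_j^{2\alpha}\ge n^{-1/2}$. By (10), (13) and (15),
$$[\![f_j]\!]^2\le C\sqrt{\log n}\ 2^{j/2}b_j^{2\alpha}.$$
These bounds increase geometrically in $j$, because $2\alpha/(d+2\alpha)<1/2$. Also, $b_J^\alpha$ is of order $2^{-J}$. The remainder $\Pi_J\mu-\mu$ has modulus $C2^{-J}\min(w,2^{-J})$. The triangle inequality therefore gives
$$[\![\hat\mu-\mu]\!]^2\le C\sqrt{\log n}\ 2^{-3J/2}\le Cr_1\log n.$$

In the pointwise case, (11) gives instead
$$[\![\hat\mu-\mu]\!]^2\le C\Big(\sum_{j<J}b_j^\alpha+2^{-J}\Big)^2\le Cb_0^{2\alpha}\le Cr_0\log n.$$
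Together with (9), this proves (a). ∎
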